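# Control-Affine Systems of Positive Curvature on Every Closed Orientable 3-Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic local normal form for a control-affine system with three states and one control contains a sign. We ask which closed manifolds carry a system that has this normal form at every point. For one sign, the control vector field is known to be Anosov. For the other sign, which we call convex type, we show that orientability is the only restriction, even when the curvature of the system is required to be positive. Equivalently, every closed orientable 3-manifold carries a generalized Finsler structure of positive flag curvature. On closed 3-manifolds, we also characterize dynamically the control vector fields of systems of convex type, and the singular flows of those with positive curvature.

*2020 Mathematics Subject Classification:* 58A30; 53D10; 53C60; 57K33; 93B27

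## 1 Introduction

A control-affine system with one control on a manifold $M$ is an equation
$$\dot x=v_1(x)+u\,v_2(x),\qquad u\in\mathbb R, \tag{1.1}$$
where $v_1$ is the *drift* and $v_2$ is the *control vector field*. The admissible velocities at $x$ form an affine line $\mathcal F_x$ with marked point $v_1(x)$. Clelland, Moseley and Wilkens call $\mathcal F$ a *point-affine distribution*. They found local normal forms for these structures in [5]. In [6] they added a quadratic cost and determined the homogeneous examples in dimensions two and three.

Throughout this paper, $M$ is a closed connected 3-manifold, everything is smooth, and $v_1,v_2$ are globally defined. We call the pair $(v_1,v_2)$ *nondegenerate* if $v_1$, $v_2$ and $v_3=-[v_1,v_2]$ are everywhere independent. This forces $M$ to be orientable. For a nondegenerate pair there are functions $\kappa$ and $b$ with
$$[v_2,v_3]\equiv-\kappa\,v_1-b\,v_3\mod v_2. \tag{1.2}$$
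The generic normal form, Case 2.3 of [6], is the one with $\kappa\neq0$. It contains a sign $\epsilon=-\operatorname{sgn}\kappa$, which is carried along in the local analysis with little effect. We ask what this sign means globally: *which closed manifolds carry a system that belongs to Case 2.3 at every point?* Every system admits a quadratic cost, so the cost plays no part in this question.

For $\epsilon=1$ the answer is contained in a theorem of Hozoori [12]: the flow of $v_2$ must be Anosov. This excludes $S^3$, $T^3$ and many other manifolds. We study the sign $\epsilon=-1$, that is, $\kappa>0$, and we call these systems of *convex type*. Their singular trajectories satisfy the strict generalized Legendre–Clebsch condition for minimal time, and they are the orbits of a Reeb flow, the *singular flow*. The Jacobi equation along them is $y''+Ky=0$, where $K$ is the *curvature* of the system [1, Chapter 23]. A system of convex type determines a generalized Finsler structure in the sense of Bryant [4], with flag curvature $K$, and every such structure arises in this way.

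The basic example is the unit tangent bundle of a closed oriented Finsler surface. If $K>0$ there, the fundamental group is finite, by the Bonnet–Myers theorem [3]. One might therefore expect positive curvature to be a strong restriction on $M$. Our main result is that it is no restriction at all:

- *Every closed oriented 3-manifold carries a system of convex type with $K>0$* (Theorem 3.1).

The proof rests on two dynamical criteria, each of them necessary and sufficient.

- The drift of a nondegenerate pair can be changed within the plane field $\operatorname{span}(v_1,v_2)$ to give a system of convex type exactly when this plane field makes more than half a turn along every orbit of $v_2$, apart from finitely many hyperbolic attracting or repelling closed orbits (Theorem 2.2). This is the counterpart of Hozoori's theorem for $\epsilon=-1$.
- A Reeb flow is the singular flow of a system of convex type with $K>0$ exactly when its linearization winds at a uniformly positive average rate in some trivialization of the contact planes (Theorem 2.3).

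The closest earlier result that we know is the theorem of Geiges and Gonzalo [10] that every closed orientable 3-manifold carries a *contact circle*. This is a pair of 1-forms all of whose nontrivial constant linear combinations are contact forms. Theorem 3.1 strengthens their theorem, since it gives a contact circle whose common kernel is spanned by a Reeb vector field (Corollary 3.2). Taut contact circles, by contrast, exist only on quotients of three Lie groups [9]. Generalized Finsler structures with $K=1$ on closed 3-manifolds were studied by Sabau, Shibuya and Pitis [15].

We borrow several ideas. Our surgery is a version of that of Foulon and Hasselblatt [7]. Avdek [2] showed how the rotation of Reeb orbits after contact surgery is governed by the chords of the surgery link. Raising the degrees of chords by stabilization is used in higher dimensions by Lazarev [14]. Averaging along a flow to make coefficients vary slowly is a standard device, used also in [12].

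## 2 Dynamical criteria for systems of convex type

### 2.1 Structure equations

Let $(v_1,v_2)$ be nondegenerate, and let $(\eta^1,\eta^2,\eta^3)$ be the coframing dual to $(v_1,v_2,v_3)$. Then
$$d\eta^1(v_1,v_2)=0,\qquad d\eta^1(v_2,v_3)=\kappa,\qquad d\eta^3(v_1,v_2)=1.$$
If $v_1$ is replaced by $v_1+uv_2$ and $v_2$ by $\lambda v_2$, for functions $u$ and $\lambda\ne0$, then $\eta^1$ is unchanged and $\kappa$ becomes $\lambda^2\kappa$.

When $\kappa\neq0$, the form $\eta^1$ is contact. Its Reeb field $R$ lies in the kernel of $d\eta^1(v_2,\cdot)$, which is $\operatorname{span}(v_1,v_2)$. Since $\eta^1(R)=1$, the field $R$ is a section of $\mathcal F$. Its orbits are the singular trajectories of (1.1).

**Remark 2.1.** We have $\eta^1\wedge d\eta^1=\kappa\,\eta^3\wedge d\eta^3$ and $\eta^3(R)=0$. So if $\kappa<0$, then $v_2$ spans the intersection of two contact structures of opposite orientations, one of which contains a Reeb field of the other. This is the condition that characterizes Anosov flows with orientable invariant foliations in [12].

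Now suppose that $\kappa>0$. Scale $v_2$ so that $\kappa=1$, and take $v_1=R$. The flow of $R$ preserves $\ker\eta^1$ and $d\eta^1$. Differentiating $d\eta^1(v_2,v_3)=1$ along $R$ therefore shows that $[R,v_3]$ is a multiple of $v_2$. The curvature is defined by
$$[R,v_3]=Kv_2,\qquad\text{that is,}\qquad [R,[R,v_2]]=-Kv_2. \tag{2.1}$$
The structure equations become
$$\begin{aligned}
d\eta^1&=\eta^2\wedge\eta^3,\\
d\eta^2&=-K\,\eta^1\wedge\eta^3+J\,\eta^2\wedge\eta^3,\\
d\eta^3&=\eta^1\wedge\eta^2+I\,\eta^2\wedge\eta^3
\end{aligned}\tag{2.2}$$
for some functions $I$, $J$. These are the equations that define a generalized Finsler structure $(\omega_1,\omega_2,\omega_3)=(\eta^1,\eta^3,\eta^2)$ with flag curvature $K$ [4].

### 2.2 Control vector fields

Let $(f,g)$ be any nondegenerate pair, with $\kappa$ and $b$ given by (1.2) for $(v_1,v_2)=(f,g)$. Let $\phi_t$ be the flow of $g$, and let $N=TM/\mathbb Rg$. For $p\in M$, consider the plane curve
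$$\gamma_p(t)=d\phi_{-t}\big(f(\phi_tp)\big)\in N_p .$$
The vectors $\gamma_p(t)$, $\gamma_p'(t)$ are the images under $d\phi_{-t}$ of the basis $f$, $[g,f]$ of $N_{\phi_tp}$. In particular, the polar angle of $\gamma_p$ is strictly monotone. By (1.2),
$$L\gamma_p=0,\qquad\text{where}\qquad Ly=y''+by'+\kappa y .$$
We also apply $L$ to functions on $M$, with the prime denoting the derivative along $g$.

Let $Z\subset M$ be the set of points $p$ for which $\gamma_p(\mathbb R)$ sweeps out a total angle of at most $\pi$. Equivalently, some linear function on $N_p$ is positive along $\gamma_p$. The set $Z$ is closed and invariant, and it depends only on $g$ and the plane field $\operatorname{span}(f,g)$.

Any other drift that spans the same plane field with $g$ has the form $\tilde f=\pm f/h+ug$ with $h>0$. Its curve is $\tilde\gamma=\pm\gamma/h$, and
$$0=L(h\tilde\gamma)=h\tilde\gamma''+(2h'+bh)\tilde\gamma'+(Lh)\tilde\gamma .$$
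Hence $\tilde\kappa=Lh/h$, and the problem is to decide when there is a function $h$ on $M$ with
$$h>0,\qquad Lh>0. \tag{2.3}$$
We will show that this happens exactly when $Z$ is a finite union of hyperbolic attracting or repelling closed orbits.

**Necessity.** After replacing $f$ by $f/h$, we may assume that $\kappa>0$. A point lies in $Z$ if and only if $Ly=0$ has a positive solution along its whole orbit. In terms of $r=y'/y$, this means that
$$r'=-r^2-br-\kappa$$
has a solution defined for all time.

Regard this equation as a local flow on $M\times\mathbb R$, and let $\tilde Z$ be the union of its complete orbits. Solutions with large $|r|$ blow up in finite forward or backward time, so $\tilde Z$ is compact. It projects onto $Z$. Choose $\delta>0$ such that $r'\le-\delta$ whenever $|r|\le\delta$. Let $Z_\pm\subset Z$ be the projection of the union of those orbits in $\tilde Z$ on which $\pm r\ge\delta$ for all time. The sets $Z_\pm$ are compact and invariant.

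Let $p\in Z_+$, with corresponding solution $y>0$. Then $y'>0$, and $y,y'\to0$ as $t\to-\infty$. Let $z$ be a second solution, with $W=z'y-zy'>0$. Viewing $z$ as a function of $y$, we have
$$\frac{d^2z}{dy^2}=\frac{\kappa W}{(y')^3}>0,\qquad \frac{d}{dt}\Big(\frac zy\Big)=\frac W{y^2}>0 .$$
As $t\to-\infty$, the first inequality bounds $z$ from below and the second bounds it from above. By convexity, $z$ has a finite limit $z_\infty$. The coefficients of $L$ are bounded, so $z'$ and $z''$ are bounded for $t\le 0$, and hence $z'\to0$. Then $z''=-\kappa z_\infty+o(1)$, which forces $z_\infty=0$.

Thus $\gamma_p(t)$ and $\gamma_p'(t)$ tend to $0$ as $t\to-\infty$. In other words, the norm of $d\phi_t\colon N_{\phi_{-t}p}\to N_p$ tends to $0$ as $t\to+\infty$. By compactness of $Z_+$ and submultiplicativity of the norm, $d\phi_t$ contracts $N$ over $Z_+$ at a uniform exponential rate.

It follows that $Z_+$ is a finite union of hyperbolic attracting closed orbits. Indeed, the backward limit set of $p\in Z_+$ contains a recurrent point. A long return map at that point contracts a small transversal disc into itself, so the limit set contains an attracting closed orbit. An attracting closed orbit can meet the backward limit set of $p$ only if it contains $p$. So $Z_+$ is a compact union of attracting closed orbits, and there are only finitely many of them. Reversing time, we see that $Z_-$ is a finite union of hyperbolic repelling closed orbits.

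Any remaining orbit in $\tilde Z$ meets the strip $|r|<\delta$, and so has $r\ge\delta$ for all sufficiently negative times. The backward limit set of its projection then meets $Z_+$, so the projection lies in $Z_+$. Hence $Z=Z_+\cup Z_-$.

**Sufficiency.** Suppose that $Z$ is a finite union of hyperbolic attracting or repelling closed orbits. The conditions (2.3) are preserved by sums, and we build $h$ from two kinds of pieces.

**Case 1: orbits in $Z$.** The linearized return map of such an orbit preserves orientation and preserves the sector swept out by $\gamma_p$. So it preserves each boundary ray of the sector. Take a linear function that vanishes on one boundary ray and is positive on the sector. Composing it with $\gamma_p$ gives a solution $y>0$ for which $r_1=y'/y$ is periodic. With $D=d/dt$ and $r_2=-b-r_1$, we have
$$L=(D-r_2)(D-r_1).$$
The eigenvalues of the inverse return map are $\exp\oint r_1$ and $\exp\oint r_2$. So the integrals $\oint r_1$ and $\oint r_2$ are nonzero and have the same sign.

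On periodic functions, $D-r_i$ is invertible. By variation of constants, its inverse preserves the sign of a function if $\oint r_i<0$ and reverses it if $\oint r_i>0$. Hence $Lh_0=1$ has a positive periodic solution. Do this on each orbit in $Z$, and extend $h_0$ to a positive function on $M$. Then $Lh_0>0$ on an open neighborhood $U$ of $Z$. If $Z$ is empty, take $h_0=1$ and $U=\varnothing$.

**Case 2: points $p\notin Z$.** We construct a function $h_p$ on $M$ with
$$h_p\ge0,\qquad Lh_p\ge0,\qquad Lh_p(p)>0. \tag{2.4}$$
Choose an area form $\det$ on $N$ with $\det(\gamma,\gamma')>0$. The polar angle $\theta(t)$ of $\gamma=\gamma_p$ ranges over an open interval of length greater than $\pi$. So there are times $t_1<t_2<t_3$, one of which is $0$, with
$$\theta(t_2)-\theta(t_1)<\pi,\qquad\theta(t_3)-\theta(t_2)<\pi,\qquad\theta(t_3)-\theta(t_1)>\pi .$$
Take bump functions $m_i\ge0$ with $m_i(t_i)>0$, whose supports are disjoint and so small that these inequalities persist on them. Put $A_i=\int m_i\gamma\,dt$ and
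$$m=\det(A_2,A_3)\,m_1+\det(A_3,A_1)\,m_2+\det(A_1,A_2)\,m_3 .$$
The three coefficients are positive, and $\int m\gamma\,dt=0$. The function
$$H(t)=\int_{-\infty}^t\det\big(\gamma(\tau),\gamma(t)\big)\,m(\tau)\,d\tau=\int_t^{\infty}\det\big(\gamma(t),\gamma(\tau)\big)\,m(\tau)\,d\tau$$
therefore has compact support. The first integral shows that $H\ge0$ for $t\le t_2$, and the second shows that $H\ge 0$ for $t\ge t_2$. Differentiating twice gives $LH=m\det(\gamma,\gamma')$, which is nonnegative everywhere and positive at $t=0$.

The same bump functions work for all points $q$ in a small transversal disc $\Delta$ through $p$, and $H$ depends smoothly on $q$. Multiply $H$ by a cutoff function of $q$, and sum over the fibers of the local diffeomorphism $\Delta\times\mathbb R\to M$, $(q,t)\mapsto\phi_tq$. Both operations commute with $L$, so the resulting function $h_p$ satisfies (2.4).

By compactness, some finite sum $h_1$ of the functions $h_p$ has $Lh_1>0$ on $M\setminus U$. For a large constant $C$, the function $h=h_0+Ch_1$ satisfies (2.3).

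### 2.3 Singular flows

Let $\alpha$ be a contact form on $M$, with Reeb field $R$ and Reeb flow $\psi_t$. Orient $\xi=\ker\alpha$ by $d\alpha$. Let $X$ be a nowhere zero section of $\xi$. Complete it to a positive frame, and let $\theta$ be the angle from $X$ measured in this frame. The action of $d\psi_t$ on the rays of $\xi$ lifts to a flow $\Psi_t$ on $M\times\mathbb R$, where the second coordinate is $\theta$.

We say that $\alpha$ *winds positively* with respect to $X$ if there are constants $c,C>0$ such that
$$\theta\circ\Psi_t-\theta\ge ct-C\qquad\text{on }M\times\mathbb R,\text{ for all }t\ge0. \tag{2.5}$$
Changing the frame, or replacing $X$ by a homotopic section, changes $\theta$ by a bounded amount and does not affect this property.

For a system of convex type, take $\alpha=\eta^1$ and the frame $(v_2,v_3)$ of (2.2). By (2.1), a vector $y_2v_2+y_3v_3$ is transported by the flow according to $y_2'=-Ky_3$, $y_3'=y_2$. Thus
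$$\theta'=\cos^2\theta+K\sin^2\theta ,$$
and $K>0$ implies (2.5).

Conversely, assume (2.5). We improve $X$ in three steps. A prime on a section of $\xi$ denotes the bracket $[R,\cdot\,]$.

**Step 1: monotone turning.** Choose $T$ with $cT>C$, and set
$$\Theta=\frac1T\int_0^T\theta\circ\Psi_t\,dt .$$
Then $\Theta-\theta$ is bounded and $\partial\Theta/\partial\theta>0$. So $\{\Theta=0\}$ is the graph of a smooth function on $M$, and it defines a section $X_1$ homotopic to $X$.

The derivative of $\Theta$ along the flow is $(\theta\circ\Psi_T-\theta)/T>0$. Hence the flow crosses this graph transversally in the direction of increasing $\theta$. This says that $d\alpha(X_1',X_1)>0$. By (2.5), for every $p$ there is a time $t$ at which $d\psi_tX_1(p)$ is a negative multiple of $X_1(\psi_tp)$.

**Step 2: convexity.** We apply Section 2.2 with the roles of drift and control exchanged, taking $(f,g)=(X_1,R)$ and identifying $N$ with $\xi$. By Step 1, this pair is nondegenerate and its set $Z$ is empty. So there is a function $h>0$ such that $X_2=X_1/h$ satisfies
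$$X_2''+b_2X_2'+\kappa_2X_2=0,\qquad\kappa_2>0 .$$

**Step 3: normalization.** Let $a=d\alpha(X_2',X_2)>0$, so that $a'=-b_2a$. We must make this function equal to $1$ without losing convexity. Along the orbit of $p$, put $s(t)=\int_0^ta(\psi_\tau p)\,d\tau$, and define a curve $\Gamma\colon\mathbb R\to\xi_p$ by $\Gamma(s(t))=d\psi_{-t}X_2(\psi_tp)$. Then
$$d\alpha(\Gamma_s,\Gamma)=1,\qquad\Gamma_{ss}=-\hat K\,\Gamma,\qquad\hat K=\kappa_2/a^2 .$$
Fix a compactly supported function $\chi\ge0$ with integral $1$. For $S\ge0$, let
$$\sigma(t)=\int s(t+Su)\,\chi(u)\,du,\qquad v_2(p)=\sigma'(0)^{-1/2}\,\Gamma(\sigma(0)).$$
This defines a smooth nowhere zero section $v_2$ of $\xi$. Letting $S$ decrease to $0$ shows that it is homotopic to $X_2$.

Moving $p$ along its orbit shifts $s$ and $\sigma$ by the same constant, and transports $\Gamma$ by the flow. Therefore
$$d\psi_{-t}\,v_2(\psi_tp)=\sigma'(t)^{-1/2}\,\Gamma(\sigma(t))\qquad\text{for all }t.$$
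Differentiating gives $d\alpha(v_2',v_2)=1$ and $v_2''=-Kv_2$, where
$$K=(\sigma')^2\hat K(\sigma)+\frac12\frac{\sigma'''}{\sigma'}-\frac34\Big(\frac{\sigma''}{\sigma'}\Big)^2 .$$
Now $\sigma'(t)=\int a(\psi_{t+Su}p)\chi(u)\,du\ge\min a$. Integration by parts gives $\sigma''=O(S^{-1})$ and $\sigma'''=O(S^{-2})$, uniformly on $M$. Since $\hat K$ has a positive lower bound, $K>0$ for large $S$. The pair $(R,v_2)$ is nondegenerate, with $\eta^1=\alpha$, $\kappa=1$ and curvature $K$.

We have proved the following two theorems.

**Theorem 2.2.** *Let $(f,g)$ be a nondegenerate pair on a closed 3-manifold. Let $Z$ be the union of the orbits of $g$ along which $\operatorname{span}(f,g)$ turns, relative to the linearized flow, through a total angle of at most $\pi$. The following are equivalent.*

1. *There is a section $\tilde f$ of $\operatorname{span}(f,g)$ such that $\dot x=\tilde f+ug$ is of convex type.*
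2. *$Z$ is a finite, possibly empty, union of hyperbolic attracting or repelling closed orbits.*

*If $g$ preserves a volume form, these conditions hold if and only if $Z$ is empty.*

**Theorem 2.3.** *Let $\alpha$ be a contact form on a closed 3-manifold, and let $X$ be a nowhere zero section of $\ker\alpha$. There is a system of convex type with $\eta^1=\alpha$, with $K>0$, and with $v_2$ homotopic to $X$ among such sections, if and only if $\alpha$ winds positively with respect to $X$.*

## 3 Positive curvature on closed 3-manifolds

By Theorem 2.3, it remains to find a positively winding contact form on a given closed oriented 3-manifold $M$. We will put all the topology of $M$ inside one flow box, and then insert a small copy of that box into a Reeb flow on $S^3$.

### 3.1 Surgery in a flow box

Give $\mathbb R^3$ the contact form $\alpha_0=dz-y\,dx$. Its Reeb field is $\partial_z$, and the Reeb flow preserves the positive frame $e_1=\partial_x+y\partial_z$, $e_2=\partial_y$.

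Let $\Lambda$ be an oriented Legendrian link whose projection to the $(x,y)$-plane has only transverse double points. A *grading* is a continuous function $\beta\colon\Lambda\to\mathbb R$ such that $\cos\beta\,e_1+\sin\beta\,e_2$ is positively tangent to $\Lambda$. The *drop* at a crossing is
$$\beta(\text{lower point})-\beta(\text{upper point}).$$
We call a graded link *steep* if every drop is greater than $\pi$.

In Appendix A we show that $M$ is obtained from $S^3$ by Dehn surgery on a steep link $\Lambda=\bigcup\Lambda_j$, with coefficients $\operatorname{tb}(\Lambda_j)+1/q_j$, where $q_j\in\{1,2\}$. Here $\operatorname{tb}$ is the Thurston–Bennequin invariant. The dilations
$$\mathcal D_\rho(x,y,z)=(\rho x,\rho y,\rho^2z)$$
multiply $\alpha_0$ by $\rho^2$ and preserve angles in the frame $(e_1,e_2)$. So we may assume that $\Lambda$ lies in the interior of $B=[-1,1]^3$.

**Coordinates near the link.** Parametrize $\Lambda_j$ by $s\in\mathbb R/\mathbb Z$. Extend its projection to an immersion $\iota(s,w)$ of a thin annulus about $w=0$, with $\iota^*(dx\wedge dy)=dw\wedge ds$. The form $\iota^*(y\,dx)+w\,ds$ is closed, and its period is $\oint_{\Lambda_j}dz=0$. So it equals $d\zeta$, where $\zeta(s,0)$ is the height of $\Lambda_j$. The map
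$$(t,s,w)\mapsto\big(\iota(s,w),\ \zeta(s,w)+t\big)$$
pulls $\alpha_0$ back to $dt+w\,ds$.

Fix a small $\ell>0$, less than a quarter of the smallest height difference at a crossing. For small $\delta>0$, these maps embed the solid tori
$$V_j=\{|t|\le\ell,\ |w|\le\delta\}$$
disjointly in the interior of $B$. Extend $\beta$ to a neighborhood of $V_j$ as the angle of $\partial\iota/\partial s$. Then extend it to a real function on $B$ that vanishes near $\partial B$. The section $X=\cos\beta\,e_1+\sin\beta\,e_2$ is a positive multiple of $\partial_s-w\partial_t$ near each $V_j$.

Consider the Reeb segments that run from the top $\{t=\ell\}$ of some $V_i$ to the bottom $\{t=-\ell\}$ of some $V_j$, where possibly $i=j$. Extend each of them by $\ell$ at both ends. Any limit of such segments as $\delta\to0$ is a vertical segment of length at least $2\ell$ with both ends on $\Lambda$, so it lies over a crossing. Since $\Lambda$ is steep, we can choose $\delta<\ell/2$ so small that
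$$\beta(\text{start})-\beta(\text{end})>\pi \tag{3.1}$$
on all these segments.

**The surgery.** Let $F(w)$ be a monotone function with even derivative, equal to $0$ for $w\le-\delta/2$ and to $\pm q_j$ for $w\ge\delta/2$. Put
$$k(w)=\int_{-\delta}^wuF'(u)\,du,\qquad G(t,s,w)=\big(t-k(w),\ s+F(w),\ w\big).$$
Then $|k|\le\delta<\ell$, and $G$ is the identity for $|w|\ge\delta/2$. The map $G$ preserves $dt+w\,ds$, $\partial_t$ and $\partial_s$. Replace $V_j$ by
$$V_j'=\{-\ell\le t\le\ell+k(w),\ |w|\le\delta\},$$
attached by the identity near the bottom and the sides, and by $G$ near the top.

The meridian of $V_j'$ is attached to the meridian of $V_j$ plus $\pm q_j$ times the curve $\{t,w\text{ constant}\}$, and this curve gives the contact framing of $\Lambda_j$. With the appropriate sign of $F$, the operation is therefore Dehn surgery with coefficient $\operatorname{tb}(\Lambda_j)+1/q_j$.

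Let $B'$ be the result of all these surgeries. It is $M$ with an open ball removed. It inherits a contact form $\alpha'$. Because $G$ preserves $\partial_s-w\partial_t$, it also inherits the direction field of $X$, and we again write $X$ for a section in this direction. We measure the angle $\theta$ from $X$ using the frame $(e_1,e_2)$ rotated by $\beta$ outside the $V_j'$, and any extension of that frame, with first vector along $X$, inside them.

**Winding in $B'$.** A Reeb segment in $B'$ alternates between passages through the $V_j'$ and vertical segments outside them. Each of these pieces has bounded duration.

During a passage through $V_j'$, the direction of $X$ is invariant under the flow. So the integer $\lfloor\theta/\pi\rfloor$ does not change, however strong the shear $F'$ may be. On a vertical segment, $\theta$ changes by $\beta(\text{start})-\beta(\text{end})$. By (3.1), each vertical segment between two passages raises $\lfloor\theta/\pi\rfloor$ by at least $1$. The first and last vertical segments lower $\theta$ by at most $2\max|\beta|$ each.

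Hence there are constants $c,C>0$ such that, for every Reeb segment in $B'$ of duration $t$ and every initial angle,
$$\theta(\text{end})-\theta(\text{start})\ge ct-C. \tag{3.2}$$

### 3.2 Closing up the flow box

Fix an irrational number $\omega>0$, and give $S^3\subset\mathbb C^2$ the contact form
$$\frac{\sum_{j=1}^2(x_j\,dy_j-y_j\,dx_j)}{|z_1|^2+\omega|z_2|^2}.$$
Its Reeb flow is $\psi_t(z_1,z_2)=(e^{it}z_1,e^{i\omega t}z_2)$. The section $Y=(-\bar z_2,\bar z_1)$ of the contact structure satisfies $d\psi_tY(p)=e^{i(1+\omega)t}\,Y(\psi_tp)$. So this form winds positively.

Choose a point $p_0$ whose orbit is not closed, and Darboux coordinates centered at $p_0$ in which the form is $\alpha_0$. Deform the frame $(Y,iY)$ so that it equals $(e_1,e_2)$ near $p_0$. After adjusting $c$ and $C$, the estimate (3.2) holds in this frame for all Reeb segments in $S^3$ as well.

For small $\rho<1$, replace the box $\mathcal D_\rho(B)$ in these coordinates by $(B',\rho^2\alpha')$. The result is a positive contact form $\alpha$ on $M$. The direction fields and angle functions agree near the boundary of the box. Multiplying $\alpha'$ by $\rho^2$ only speeds up its flow. So (3.2) holds for segments inside $B'$ and for segments outside it, with constants that do not depend on $\rho$.

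Let $T_\rho$ be the infimum of the times that an orbit spends outside the box between leaving it and entering it again. Then $T_\rho\to\infty$ as $\rho\to0$. Indeed, an orbit that leaves the box must first run up through the Darboux chart, so $T_\rho$ is bounded away from $0$. If $T_\rho$ stayed bounded along a sequence $\rho\to0$, the orbit of $p_0$ would be closed.

A Reeb segment in $M$ of duration $t$ splits into at most $2t/T_\rho+3$ pieces, each inside or outside $B'$. Adding the estimates (3.2) gives
$$\theta(\text{end})-\theta(\text{start})\ge\Big(c-\frac{2C}{T_\rho}\Big)t-3C .$$
For small $\rho$, this shows that $\alpha$ winds positively. Theorem 2.3 now yields our main result.

**Theorem 3.1.** *Every closed oriented 3-manifold carries a control-affine system of convex type whose curvature $K$ is everywhere positive, and for which $\eta^1\wedge d\eta^1$ defines the given orientation. In particular, it carries a generalized Finsler structure of positive flag curvature.*

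**Corollary 3.2.** *Every closed oriented 3-manifold carries a circle of positive contact forms whose common kernel is spanned by the Reeb field of a positive contact form.*

*Proof.* For constants $\lambda,\mu$, equations (2.2) give
$$(\lambda\eta^2+\mu\eta^3)\wedge d(\lambda\eta^2+\mu\eta^3)=(K\lambda^2+\mu^2)\,\eta^1\wedge d\eta^1 .$$
The common kernel of $\eta^2$ and $\eta^3$ is spanned by $R$. ∎

## 4 Conclusion

The two signs in Case 2.3 of [6] look alike locally, but they behave in opposite ways on closed manifolds. One sign requires an Anosov flow. The other occurs on every closed orientable 3-manifold, and it does so with positive curvature. In particular, on every closed orientable hyperbolic 3-manifold there is a system all of whose singular trajectories reach a conjugate point within the time $\pi/\sqrt{\min K}$. The topological conclusion of the Bonnet–Myers theorem thus fails for generalized Finsler structures.

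"Positive" cannot be improved to "constant and positive" in Theorem 3.1. If $K$ is a positive constant, then $R$ is a nowhere zero Killing field for $(\eta^1)^2+(\eta^2)^2+K(\eta^3)^2$. The closure of its flow is then a torus containing a circle that acts without fixed points, so $M$ is Seifert fibered. We do not know whether a pinching condition on $K$ restricts the topology of $M$. Nor have we determined which homotopy classes of framings contain a system of convex type.

## A Steep Legendrian links

Here we construct the link used in Section 3.1. We need the following standard facts.

- Every closed oriented connected 3-manifold is obtained from $S^3$ by surgery on a link with even integer coefficients [13], [11, Section 5.7].
- A meridian of a link component, with coefficient $-1/2$, can be deleted by a Rolfsen twist. This adds $2$ to the coefficient of that component and changes nothing else [11, Section 5.3].
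- The invariant $\operatorname{tb}$ of a Legendrian knot is the writhe of its $(x,y)$-projection. It is odd if this projection has turning number zero [8].

The sign of a crossing is the sign of the sine of its drop.

Our basic modification is the insertion of a *curl*. We replace a short arc of the projection, away from all crossings, by an arc with one small convex loop. We keep $\int y\,dx$ unchanged by adding a small bump beside the loop. The Legendrian lift changes only over this arc, and the link type is preserved. The turning number changes by $+1$ or $-1$, according as the loop is counterclockwise or clockwise.

**Lemma A.1.** *The crossing of a curl has drop in $(\pi,2\pi)$. Inserting a curl lowers $\operatorname{tb}$ by $1$.*

*Proof.* Around a counterclockwise loop, $\beta$ increases by an amount in $(\pi,2\pi)$. The height changes by $\oint y\,dx$, which is minus the enclosed area. So the later point is the lower one, and the drop lies in $(\pi,2\pi)$. A clockwise loop is a counterclockwise loop with reversed orientation, and reversal does not change the drop. In both cases the crossing is negative. ∎

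Curls will make a link steep, but they lower $\operatorname{tb}$, and with it the available surgery coefficients. The next lemma raises the coefficients again.

**Lemma A.2.** *Let $\Lambda_i$ be a component of a steep link. We can insert two curls in $\Lambda_i$, and add two Legendrian meridians of $\Lambda_i$ with $\operatorname{tb}=-1$, in such a way that the link remains steep.*

*Proof.* Consider the Legendrian unknot $O$ given by
$$x=\cos s,\qquad y=-3\sin s\cos s,\qquad z=\sin^3s .$$
Its projection is a figure eight with tangent vector $(-\sin s,-3\cos2s)$. It has a grading with
$$\beta(-\tfrac\pi2)=\arctan3,\qquad\beta(-\tfrac\pi4)=0,\qquad\beta(\tfrac\pi4)=-\pi,\qquad\beta(\tfrac\pi2)=-\pi-\arctan3 .$$
Its only crossing has lower point $s=-\pi/2$ and drop $\pi+2\arctan3\in(\pi,2\pi)$. So $O$ is steep and $\operatorname{tb}(O)=-1$.

Let $E$ be the Legendrian line $x=1/\sqrt2$, $z=0$, oriented by increasing $y$, with a small clockwise curl inserted at $y=0$. Grade it by $\beta=\pi/2$ before the curl, so that $\beta=-3\pi/2$ after it. The projection of $E$ crosses the right lobe of $O$ twice.

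- At $y=-3/2$ we have $s=\pi/4$, and $E$ lies below $O$. The drop is $\pi/2-(-\pi)=3\pi/2$.
- At $y=3/2$ we have $s=-\pi/4$, and $O$ lies below $E$. The drop is $0-(-3\pi/2)=3\pi/2$.

Thus $O$ is a meridian of $E$, and all drops in this model exceed $\pi$. Reversing both orientations adds $\pi$ to both gradings. It gives a second model with the same drops, in which the curl is counterclockwise.

Perturb $\Lambda_i$ slightly so that its projection contains a straight segment without crossings. An orientation-preserving similarity of the plane lifts to a map that multiplies $\alpha_0$ by a positive constant and preserves drops. So we can insert small copies of the two models, one after the other, on this segment. The two curls turn in opposite directions, so the grading of $\Lambda_i$ is unchanged outside the segment. ∎

**Lemma A.3.** *Every closed oriented connected 3-manifold is obtained from $S^3$ by surgery on a steep Legendrian link in which each component has coefficient $\operatorname{tb}+1$ or $\operatorname{tb}+\frac12$.*

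*Proof.* Start with a surgery link with even coefficients $n_i$, and realize it as a Legendrian link $\bigcup\Lambda_i$ with generic projection. Insert curls until every component has turning number zero, and choose a grading.

At each crossing whose drop is at most $\pi$, modify the lower strand. Insert $m$ counterclockwise curls just before the crossing and $m$ clockwise curls just after it. This increases the drop at that crossing by $2\pi m$, and it does not affect the other existing crossings. By Lemma A.1, the link is steep once the numbers $m$ are large enough.

Insert further pairs of opposite curls until $\operatorname{tb}(\Lambda_i)+1\le n_i$ for all $i$. Since $\operatorname{tb}(\Lambda_i)$ is odd, we can write $n_i=\operatorname{tb}(\Lambda_i)+1+2d_i$ with integers $d_i\ge0$.

Now apply Lemma A.2 to $\Lambda_i$ a total of $d_i$ times. The resulting component $\Lambda_i'$ has $2d_i$ meridians, and
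$$\operatorname{tb}(\Lambda_i')+1=n_i-4d_i .$$
Give $\Lambda_i'$ the coefficient $\operatorname{tb}(\Lambda_i')+1$, and give each meridian the coefficient $\operatorname{tb}+\frac12=-\frac12$. Deleting the meridians by Rolfsen twists adds $4d_i$ to the coefficient of $\Lambda_i'$. This returns the original link with the original coefficients $n_i$. ∎
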